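# Learning Language from Gibberish: A Critical Temperature for Training on Tempered Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras et al. (2026) observed that a language model trained only on high-temperature gibberish can produce fluent text, and proved that the clean distribution is identifiable from unlimited data of this kind. We study how much data is needed, and find that the answer is not monotone in the temperature. Consider softmax transformers of fixed depth with bounded weights and analytic activations, generating documents of length $l$. Let $\tau$ bound the total influence of a context on the next logits. At temperature $T=1$, polynomially many documents suffice. At every $1<T<\tau$, any learner needs $\exp(\Omega(l^{1/3}))$ documents. At every $T>\tau$, the sample complexity falls to $l^{\Theta(\log l)}$, and the tempered cross-entropy attains it. Above $\tau$ the learned model is accurate on *every* prompt, a guarantee that costs $\exp(\Omega(l^{1/3}))$ documents of clean text. We also give a quasi-polynomial-time learner, and show that with ReLU activations every $T\ne1$ requires $\exp(\Omega(l))$ documents.

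## 1 Introduction

Large Language Models (LLMs) are increasingly trained on text written by other models. Whoever produces that text chooses a sampling temperature. Raising it exposes rare tokens but destroys coherence, so it is natural to treat temperature as a corruption and keep it small.

Ambient SFT (Daras et al., 2026) is motivated by a thought experiment in which this corruption is severe: the learner sees the target model only through high-temperature samples. Its authors prove that the population minimizer of a tempered cross-entropy recovers the target at every temperature. They also train GPT-2 on gibberish and obtain readable English.

Their theorem does not say whether this is possible with a reasonable amount of data. It relies on every context having positive probability, but a typical clean context can be exponentially unlikely at high temperature. The student must therefore extrapolate to contexts unlike any it has seen. We ask: *how many tempered documents does it take to learn the clean distribution, and how does this number depend on the temperature?*

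One might expect the cost to grow with the temperature. In the worst case, however, mildly corrupted text is far less useful than gibberish. Below a critical temperature, a model can run a fault-tolerant computation in its own tokens and use it to hide part of its behavior. Above that temperature, the statistics of the generated text continue analytically to every prompt. Our contributions are the following.

- We locate the critical temperature exactly, for transformers of any fixed depth, and give matching upper and lower bounds above it (Theorem 3.1).
- For models with linear logits, we show that the cost drops from $\exp(\Theta(l^{1/3}))$ to polynomial at the same point (Theorem 3.2).
- We prove that matching a teacher on its own hot text controls the student on all contexts (Theorem 3.4), and turn the proof into an algorithm (Theorem 3.5).

| Temperature | Analytic transformers | Linear models | ReLU transformers |
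|---|---|---|---|
| $T=1$ | $\mathrm{poly}(l)$ | $\mathrm{poly}(l)$ | $\mathrm{poly}(l)$ |
| $1<T<\tau$ | between $e^{\Omega(l^{1/3})}$ and $e^{O(\sqrt{l\log l})}$ | $e^{\Theta(l^{1/3})}$ | $e^{\Omega(l)}$ |
| $T>\tau$ | $l^{\Theta(\log l)}$ | $\mathrm{poly}(l)$ | $e^{\Omega(l)}$ |

*Table 1: Number of tempered documents needed to learn the clean distribution to constant KL error.*

## 2 Background

**Notation.** Let $V$ be a finite alphabet. We take $|V|$ even, which matters only for the linear models and the lower bounds. A model $\theta$ has logits $g_\theta(y\mid x_{<i})$ and tempered conditionals $p_{T\theta}(y\mid x_{<i})\propto\exp(g_\theta(y\mid x_{<i})/T)$. Their product is a distribution $p_{T\theta}$ on documents $x\in V^l$. The *clean* distribution $p_\theta$ is the case $T=1$. The range of a vector is its largest entry minus its smallest.

**Transformers.** Fix a depth $L\ge1$, a bound $B\ge2$, and an activation $\sigma$ that is real analytic on $\mathbb R$, such as GELU, SiLU or tanh. Position $0$ holds a start token. The initial states are $h_j=e(x_j)+\pi_j$, a token embedding plus a positional embedding. With $u_j=\mathrm{Norm}(h_j)$, an attention head returns

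$$
a_i=\frac{\sum_{j\le i}w_{ij}\exp(u_i^\top M_{ij}u_j)\,W_Vu_j}{\sum_{j\le i}w_{ij}\exp(u_i^\top M_{ij}u_j)} .
$$

Here $(w_{ij})_j$ is an arbitrary probability vector, which covers positional biases and masks. Each of the $L$ blocks adds $W_O$ times the concatenated head outputs to $h_i$, and then adds $W_2\,\sigma(W_1\mathrm{Norm}(h_i)+b)$. The logits are $g_\theta(\cdot\mid x_{<i})=Uh_{i-1}$.

Each Norm is either the identity or RMS normalization with a stabilizing constant in $[1/B,B]$. Entries of embeddings and biases are at most $B$ in absolute value. Each row of $W_V,W_O,W_1,W_2,U$, and each entire matrix $M_{ij}$, has $\ell_1$ norm at most $B$. All dimensions and the number of heads are at most $l$.

**Total influence.** The influence of position $j$ on position $i>j$ is

$$
I_{ij}(\theta)=\tfrac14\max\ \operatorname{range}\big(g_\theta(\cdot\mid x_{<i})-g_\theta(\cdot\mid x'_{<i})\big),
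$$

where the maximum is over contexts that differ only at $j$. For $1<\tau\le B$, let $\Theta$ be the class of transformers with $\sum_jI_{ij}\le\tau$ for all $i$. By Lemma B.1, these sums are always bounded independently of $l$. So every family of transformers with fixed depth and weight bound lies in such a class, after enlarging $B$.

**Linear models.** Fix a map $s:V\to\{\pm1\}$ that takes each value equally often. Position $i$ has *field* $G_i$ if $g_\theta(y\mid x_{<i})=s(y)G_i(x_{<i})$. The class $\Theta_{\rm lin}$ consists of the models with

$$
G_i=b_i+\sum_{j<i}W_{ij}s(x_j),\qquad |b_i|+\sum_{j<i}|W_{ij}|\le\tau .
$$

These are fully visible sigmoid belief networks. They have $I_{ij}=|W_{ij}|$ and belong to $\Theta$ (Appendix B.5).

## 3 Method and Theoretical Results

**Problem setting.** A learner knows $T$ and receives $n$ independent documents from $p_{T\theta^*}$, for an unknown $\theta^*\in\Theta$. It cannot choose prompts and sees no logits. It outputs any autoregressive model $\hat p$. We consider two goals:

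$$
\text{clean: }\ D_{\rm KL}(p_{\theta^*}\,\|\,\hat p)\le\varepsilon,
\qquad
\text{all prompts: }\ \max_{i,\,x_{<i}}D_{\rm KL}\big(p_{\theta^*}(\cdot\mid x_{<i})\,\|\,\hat p(\cdot\mid x_{<i})\big)\le\frac{\varepsilon}{l}.
$$

Let $n_{\rm clean}(T)$ and $n_{\rm all}(T)$ be the least $n$ for which some learner reaches the goal with probability at least $3/4$, for every $\theta^*$. The chain rule gives $n_{\rm clean}\le n_{\rm all}$.

Throughout, $c,C>0$ depend only on $(V,L,B,\sigma,\tau,T)$ and may change from line to line. We take $l$ large in terms of these parameters, and $e^{-\sqrt l}\le\varepsilon\le1/10$.

### 3.1 The learner

We analyze the tempered cross-entropy of Daras et al. (2026). The estimator $\hat\theta$ is any minimizer over the class of

$$
\widehat J_T(\theta)=-\frac1n\sum_{k=1}^n\sum_{i=1}^l\log p_{T\theta}\big(x^{(k)}_i\mid x^{(k)}_{<i}\big),
\tag{1}
$$

and the learner outputs $p_{\hat\theta}$. The excess population loss is

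$$
R_T(\theta)=D_{\rm KL}(p_{T\theta^*}\,\|\,p_{T\theta}).
$$

By the chain rule, this is their Temperature Matching loss with prefixes drawn from the tempered teacher.

### 3.2 Theoretical Analysis

#### 3.2.1 A critical temperature

We start with the main result. All proofs are in Appendix B.

**Theorem 3.1 (Critical temperature).** *The following hold for the class $\Theta$.*

*(a) **Clean text.** $n_{\rm clean}(1)\le(l/\varepsilon)^C$.*

*(b) **Below $\tau$.** For every $0<T<\tau$,*
$$
\exp(c\,l^{1/3})\le n_{\rm all}(T)\le\exp\big(C\sqrt{l\log(l/\varepsilon)}\big).
$$
*If $T\ne1$, the lower bound also holds for $n_{\rm clean}(T)$. The upper bound also holds at $T=\tau$.*

*(c) **Above $\tau$.** For every $T>\tau$,*
$$
(l/\varepsilon)^{c\log l}\le n_{\rm clean}(T)\le n_{\rm all}(T)\le(l/\varepsilon)^{C\log l}.
$$

*Every minimizer of (1) attains the upper bounds.*

Part (b) includes $T=1$. For recovering a model on all prompts, gibberish is therefore much better than clean text. For linear models we also determine the exponent below $\tau$.

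**Theorem 3.2 (Linear models).** *Replace $\Theta$ by $\Theta_{\rm lin}$. If $T>\tau$, then $n_{\rm all}(T)\le(l/\varepsilon)^C$. If $0<T<\tau$, then*
$$
\exp(c\,l^{1/3})\le n_{\rm all}(T)\le\exp(C\,l^{1/3})\,\varepsilon^{-C},
$$
*and the same bounds hold for $n_{\rm clean}(T)$ when $T\neq1$.*

The assumption on the activation cannot be dropped.

**Proposition 3.3 (ReLU).** *If $\sigma$ is replaced by ReLU, then $n_{\rm clean}(T)\ge e^{cl}$ for every $T\ne1$.*

#### 3.2.2 Matching on hot text controls every context

The upper bounds rest on a quantitative form of identifiability. Let

$$
\Delta(\theta)=\max_{i,\,x_{<i}}\operatorname{range}\big(g_\theta(\cdot\mid x_{<i})-g_{\theta^*}(\cdot\mid x_{<i})\big).
$$

By Hoeffding's lemma, the KL divergence between the clean conditionals is at most $\Delta(\theta)^2/8$ on every context (Daras et al., 2026, Section 3.2.2).

**Theorem 3.4 (Stable recovery).** *Let $\theta^*\in\Theta$, and let $\theta$ be any transformer as in Section 2, with no condition on its influences. Write $R=R_T(\theta)$ and $\Delta=\Delta(\theta)$.*

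*(a) If $T>\tau$, then $\Delta\le C(Cl)^d\sqrt R+Ce^{-cd}$ for every integer $d\ge0$. In particular,*
$$
\Delta\le C\,R^{\,c/\log l}.
$$

*(b) For every $T>0$ and every integer $1\le d\le l$, we have $\Delta\le e^{C\sqrt{ld}+Cd\log l}\sqrt R+Ce^{-cd}$.*

*(c) If both models are linear, then $\Delta\le l^C\sqrt R$ for $T>\tau$, and $\Delta\le e^{Cl^{1/3}}\sqrt R$ for every $T>0$.*

The idea of (a) is to steer the teacher toward a given context $z$. At each position $j$, emit $z_j$ with probability $t$, and otherwise sample from the hot teacher. Let $\Phi(t)$ be the student's mean signed prediction error on the resulting context. Then $\Phi(1)$ is its error at $z$, and the Taylor coefficients of $\Phi$ at $0$ are expectations over hot text.

The key step is that, for $T>\tau$, the function $\Phi$ is bounded on a complex neighborhood of $[0,1]$ *whose size does not depend on $l$*. Its first $d$ coefficients then determine $\Phi(1)$ up to $Ce^{-cd}$.

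#### 3.2.3 How a model hides below the critical temperature

When $T<\tau$, the map $u\mapsto\tanh(\tau u/T)$ has two stable fixed points. Blocks of tokens can then store bits and evaluate Boolean circuits despite the sampling noise. We build a linear model that measures its own fluctuations and emits further tokens to cancel them. A certain linear statistic is then exponentially small on text sampled at temperature $T$, and has constant size on other contexts. Two models that use this statistic with opposite signs are nearly indistinguishable.

This has a consequence for Temperature Matching. On the teacher's clean prefixes, at any fixed matching temperature, a student can have loss $e^{-cl^{1/3}}$ and still differ from the teacher by a constant on some prompt. Theorem 3.4(a) rules this out when the prefixes themselves are sampled at $T>\tau$.

#### 3.2.4 A quasi-polynomial-time learner

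Minimizing (1) is a nonconvex problem. The analytic continuation can instead be carried out directly on the data, using only least squares and averaging.

**Theorem 3.5 (Algorithm).** *For $T>\tau$, Algorithm 1 in Appendix A reaches the all-prompts goal with probability at least $3/4$. It uses $(l/\varepsilon)^{C\log^2l}$ documents. The same bound holds for the number of arithmetic operations in training and in each prediction.*

## 4 Related Work

The closest work is Daras et al. (2026), from which we take the question and the loss. Their recovery theorem is a population statement. Their risk expansion concerns a log-linear head with frozen features and clean prefixes. To our knowledge, no earlier result gives a subexponential sample bound for learning deep transformers from tempered text.

Foster et al. (2024) and Doron-Arad et al. (2026) study autoregressive learning from trajectories of the target model itself. Golowich et al. (2025) learn models of low logit rank in polynomial time, using logit queries on chosen prompts. Subliminal learning (Cloud et al., 2025; Aden-Ali et al., 2026) is another setting in which behavior transfers through unrelated text.

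Kalavasis et al. (2024) prove transfer inequalities without bounded density ratios for low-degree polynomials. Their Boolean result requires the error to have small influences, and takes the source to be uniform on a subset of the cube. Our sources have long-range dependence. Our lower bound shows that this dependence can defeat transfer even at degree one.

Ising models of bounded $\ell_1$ width can be recovered from polynomially many samples at every fixed temperature (Klivans and Meka, 2017). Theorem 3.2 shows that their directed counterparts behave differently. Risteski and Vuong (2026) study a computational transition in learning to sample from Ising models; our transition is statistical.

Several of our tools are adapted from other areas. The condition $T>\tau$ is a directed form of the condition of Dobrushin (1968), and the link between such conditions and smoothness of Gibbs states is classical (Gross, 1981). The change of variables in Lemma B.4 comes from the interpolation method of Barvinok (2016). The construction below $\tau$ combines the redundant circuits of von Neumann (1956) with the feedback rule of $\beta$-encoders (Daubechies et al., 2006).

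## 5 Conclusion and Future Work

The worst-case cost of learning a bounded analytic transformer from tempered text changes abruptly when the temperature crosses its total influence. Above that point, quasi-polynomially many documents determine the model on every prompt.

Our constants deteriorate rapidly with the depth and the weight bound, and the total influence of a trained LLM may far exceed the temperatures used in practice. The bounds are therefore not numerical predictions for the GPT-2 experiment. The hard instances use positional weights tailored to $l$ and $T$. Two questions remain open: the exact exponent, between $1/3$ and $1/2$, for transformers below $\tau$, and the sample complexity at $T=\tau$.

## Appendix A: Training Algorithm

The algorithm uses the class constants $\gamma,\delta$ of Lemmas B.1 and B.2 and the weights $\lambda_k$ of Lemma B.4. We write $e_k$ for the $k$-th elementary symmetric polynomial.

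**Algorithm 1 (Cooling by extrapolation).** *Input:* $2n$ tempered documents and degrees $d,D$.

1. Use the first $n$ documents as follows. For each $j$ and $y$, regress $\mathbf 1\{x_j=y\}$ by least squares on the features $\mathbf 1\{x_S=a\}$, where $S\subseteq[j-1]$, $|S|\le D$ and $a\in V^S$. Clip the fit to $[\gamma,1]$ and call it $\hat q(y\mid x_{<j})$.
2. Given a context $z\in V^{i-1}$, put $\hat\xi_j(x)=\mathbf 1\{x_j=z_j\}/\hat q(x_j\mid x_{<j})-1$ for $j<i$.
3. Average $\mathbf 1\{x_i=y\}\sum_{k\le d}\lambda_k\,e_k(\hat\xi_1(x),\dots,\hat\xi_{i-1}(x))$ over the other $n$ documents. Clip the result to $[\gamma,1]$ and call it $\tilde q(y\mid z)$.
4. Return the logits $T\log\tilde q(\cdot\mid z)$.

## Appendix B: Theory

### B.1 Higher differences of a transformer

For $x,x'\in V^i$ and $A\subseteq[i]$, let $x^A$ agree with $x'$ on $A$ and with $x$ elsewhere. For $f:V^i\to\mathbb C$ and $0<\eta\le1$, define

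$$
\partial_Sf(x,x')=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(x^A),\qquad
\operatorname{osc}_Sf=\max_{x,x'}|\partial_Sf(x,x')|,
$$

$$
[f]_\eta=\sum_{S\ne\emptyset}\eta^{|S|}\operatorname{osc}_Sf,\qquad
\|f\|_\eta=\|f\|_\infty+[f]_\eta .
$$

Note that $\operatorname{osc}_\emptyset f=\|f\|_\infty$ and that $[f]_{a\eta}\le a[f]_\eta$ for $0<a\le1$. Induction on $|S|$ gives the product rule

$$
\partial_S(fg)(x,x')=\sum_{A\subseteq S}\partial_Af(x,x')\,\partial_{S\setminus A}\,g(x^A,x').
\tag{2}
$$

Hence $\|fg\|_\eta\le\|f\|_\eta\|g\|_\eta$.

**Lemma B.1.** *There are constants $\eta_0\in(0,1]$ and $K,\gamma>0$, independent of $l$, such that for every transformer, position and token $y$,*
$$
\|g_\theta(y\mid\cdot)\|_{\eta_0}\le K,\qquad\|p_{T\theta}(y\mid\cdot)\|_{\eta_0}\le K,\qquad p_{T\theta}(y\mid\cdot)\ge\gamma .
$$

*Proof.* Call a family of real functions *tame* if $\|f\|_\eta\le K$ for all its members, for a single pair $(\eta,K)$. Tameness is preserved by products of two functions and by affine combinations whose coefficients have bounded $\ell_1$ norm.

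It is also preserved by composition with a fixed function $\varphi$ that is real analytic on a compact interval containing all the ranges. To see this, choose $r>0$ so that $\varphi$ extends holomorphically past the closed $r$-neighborhood of the interval, and let $\Gamma$ be the boundary of that neighborhood. Shrink $\eta$ until $[f]_\eta\le r/2$ throughout the family.

For $\zeta\in\Gamma$, put $u=1/(\zeta-f)$, so that $\|u\|_\infty\le1/r$. Applying (2) to $(\zeta-f)u=1$ gives, for $S\neq\emptyset$,

$$
r\operatorname{osc}_Su\le\sum_{\emptyset\ne A\subseteq S}\operatorname{osc}_Af\;\operatorname{osc}_{S\setminus A}u .
$$

Thus $[u]_\eta\le[f]_\eta\|u\|_\eta/r\le\|u\|_\eta/2$, and so $\|u\|_\eta\le2/r$. Cauchy's formula now gives $\|\varphi\circ f\|_\eta\le\operatorname{length}(\Gamma)\max_\Gamma|\varphi|/(\pi r)$.

The coordinates of the initial states, over all lengths and models, form a tame family, since each is a bounded function of one token. Each block consists of a fixed number of rounds of the three operations above. The analytic functions used are $\sigma$, the exponential, the reciprocal and the inverse square root.

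The last two are applied only on compact subsets of $(0,\infty)$. Indeed, an attention denominator is a convex combination of exponentials of bounded scores, and the argument in RMS normalization is at least $1/B$. So the logits are tame, and the same argument covers the final softmax. Bounded logits give $\gamma$. ∎

For a next-token rule $q_i(y\mid x_{<i})$, define

$$
\operatorname{osc}_Aq_i=\max_{x,x'}\frac12\sum_y\big|\partial_Aq_i(y\mid\cdot)(x,x')\big|,\qquad
[q_i]_\eta=\sum_{A\ne\emptyset}\eta^{|A|}\operatorname{osc}_Aq_i .
$$

Call a source $q=(q_i)_i$ *$(\eta,\delta)$-contracting* if $\delta+(1+\delta)[q_i]_\eta\le\eta$ for all $i$. A source with independent tokens is $(\eta,\eta/2)$-contracting for every $\eta$.

**Lemma B.2.** *If $T>\tau$, there are constants $0<\eta\le\eta_0$ and $\delta>0$ such that $p_{T\theta^*}$ is $(\eta,\delta)$-contracting for every $\theta^*\in\Theta$.*

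*Proof.* Along a line of logits $u+av$, the derivative in $a$ of the softmax probability of a set $E$ is $\operatorname{Cov}(\mathbf 1_E,v)$. Its absolute value is at most $\operatorname{range}(v)/4$. Hence $\operatorname{osc}_{\{j\}}q_i\le I_{ij}/T$. Bounding the terms with $|A|\ge2$ by Lemma B.1, we get

$$
[q_i]_\eta\le\eta\,\tau/T+(\eta/\eta_0)^2|V|K .
$$

For small enough $\eta$ this is at most $\kappa\eta$, where $\kappa=(1+\tau/T)/2<1$. Take $\delta=(1-\kappa)\eta/2$. Then $\delta+(1+\delta)\kappa\eta\le2\delta+\kappa\eta=\eta$. ∎

### B.2 Steering and extrapolation

Given a source $q$, a function $f$ on $V^i$ and a context $z\in V^i$, define the polynomial

$$
\Phi(t)=\sum_{x\in V^i}f(x)\prod_{j\le i}\big[(1-t)\,q_j(x_j\mid x_{<j})+t\,\mathbf 1\{x_j=z_j\}\big]=\sum_k\Phi_kt^k .
$$

It satisfies $\Phi(1)=f(z)$.

**Lemma B.3 (Steering).** *If $q$ is $(\eta,\delta)$-contracting, then $|\Phi(t)|\le\|f\|_\eta$ for every complex $t$ within distance $\delta$ of $[0,1]$.*

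*Proof.* Write $q_i^t=(1-t)q_i+t\mathbf 1_{z_i}$, and sum out the last token:

$$
\bar f(x_{<i})=\sum_yq_i^t(y\mid x_{<i})f(x_{<i},y).
$$

It suffices to prove $\|\bar f\|_\eta\le\|f\|_\eta$ for every complex-valued $f$, because $i$ such steps produce the constant $\Phi(t)$.

We use the following fact. If a real vector $\nu$ sums to zero and $h$ is complex, then

$$
\Big|\sum_y\nu(y)h(y)\Big|\le\tfrac12\|\nu\|_1\max_{y,y'}|h(y)-h(y')| .
\tag{3}
$$

This holds because $\nu$ is $\frac12\|\nu\|_1$ times a difference of two probability vectors.

For $S\subseteq[i-1]$, the product rule (2) gives

$$
\partial_S\bar f(x,x')=\sum_{A\subseteq S}\sum_y\partial_Aq_i^t(y\mid\cdot)(x,x')\;\partial_{S\setminus A}f(\cdot,y)(x^A,x').
$$

Choose $t_0\in[0,1]$ with $|t-t_0|\le\delta$. Then $q_i^t=q_i^{t_0}+(t-t_0)(\mathbf 1_{z_i}-q_i)$, and $q_i^{t_0}$ is a probability vector. By (3), the term $A=\emptyset$ has modulus at most $\operatorname{osc}_Sf+\delta\operatorname{osc}_{S\cup\{i\}}f$.

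For $A\ne\emptyset$ we have $\partial_Aq_i^t=(1-t)\partial_Aq_i$, and $\partial_Aq_i$ sums to zero over $y$. By (3), that term has modulus at most $(1+\delta)\operatorname{osc}_Aq_i\;\operatorname{osc}_{(S\setminus A)\cup\{i\}}f$.

Multiplying by $\eta^{|S|}$ and summing,

$$
\|\bar f\|_\eta\le\sum_{S\subseteq[i-1]}\eta^{|S|}\operatorname{osc}_Sf+\big(\delta+(1+\delta)[q_i]_\eta\big)\sum_{S\subseteq[i-1]}\eta^{|S|}\operatorname{osc}_{S\cup\{i\}}f .
$$

The factor in parentheses is at most $\eta$, so the right side is at most $\|f\|_\eta$. ∎

**Lemma B.4 (Extrapolation).** *For every $\delta>0$ and integer $d\ge0$, there are weights $\lambda_0,\dots,\lambda_d\in[0,1]$ such that, for every $(\eta,\delta)$-contracting source and all $f$ and $z$,*

$$
\Big|f(z)-\sum_{k\le d}\lambda_k\Phi_k\Big|\le C\|f\|_\eta\,e^{-cd}.
\tag{4}
$$

*Here $c,C$ depend only on $\delta$.*

*Proof.* Put $a=\delta/2$ and $b=1-e^{-1/a}$, and let $\psi(u)=-a\log(1-bu)$. This function has nonnegative Taylor coefficients, with $\psi(0)=0$ and $\psi(1)=1$. Let $\lambda_k$ be the sum of the coefficients of $\psi^k$ up to degree $d$. Then $\lambda_k\in[0,1]$, and $\lambda_k=0$ for $k>d$.

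Let $r=(1-e^{-1-1/a})/b>1$. For $|u|\le r$ we have $-a\log2\le\operatorname{Re}\psi(u)\le1+a$ and $|\operatorname{Im}\psi(u)|\le a\pi/2$. So $\psi(u)$ is within $\delta$ of $[0,1]$.

By Lemma B.3 and Cauchy's estimate, the $j$-th Taylor coefficient of $\Phi\circ\psi$ has modulus at most $\|f\|_\eta r^{-j}$. All the coefficients sum to $\Phi(1)=f(z)$. Those up to degree $d$ sum to $\sum_{k\le d}\lambda_k\Phi_k$. The remainder is at most $\|f\|_\eta r^{-d}/(r-1)$. ∎

Suppose in addition that all conditionals of $q$ are at least $\gamma$. Factoring them out of the product that defines $\Phi$ gives

$$
\Phi_k=\mathbb E_q\big[f(x)\,e_k(\xi_1,\dots,\xi_i)\big],\qquad
\xi_j=\frac{\mathbf 1\{x_j=z_j\}}{q_j(x_j\mid x_{<j})}-1 .
\tag{5}
$$

Since $|\xi_j|\le1/\gamma$, we have $|e_k(\xi)|\le(l/\gamma)^k$. With (4), this yields

$$
\|f\|_\infty\le(2l/\gamma)^d\,\mathbb E_q|f|+C\|f\|_\eta\,e^{-cd}.
\tag{6}
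$$

### B.3 Proof of Theorem 3.4

Let $q=p_{T\theta^*}$. For a position and a token $y$, put $f=p_{T\theta}(y\mid\cdot)-p_{T\theta^*}(y\mid\cdot)$. Lemma B.1 gives $\|f\|_{\eta_0}\le2K$. The chain rule, Pinsker's inequality and Jensen's inequality give $\mathbb E_q|f|\le\sqrt R$. Since both models have conditionals at least $\gamma$, we have $\Delta\le(2T/\gamma)\max\|f\|_\infty$, with the maximum over positions and tokens.

**(a)** The first bound follows from Lemma B.2 and (6). For $0<R\le1$, choosing $d=\lfloor\log(1/R)/(4\log(Cl))\rfloor$ gives the second. For $R=0$ let $d\to\infty$, and for $R>1$ use $\Delta\le C$.

**(b)** Fix $\rho\ge1$. Call position $j$ *heavy* if $\sum_{k>j}I_{kj}(\theta^*)>\rho$, and *light* otherwise. The set $H$ of heavy positions in the context has size at most $\tau l/\rho$.

Changing the token at $j$ changes its own conditional probability by a factor of at most $1/\gamma$. It changes the log-probability at each $k>j$ by at most $4I_{kj}/T$. Therefore

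$$
\text{changing one light token changes }q(x)\text{ by a factor of at most }e^{C\rho}.
\tag{7}
$$

Fix $z$, and let $x$ agree with $z$ on $H$. Apply (4) to the deterministic source that emits $x$, which is $(\eta_0,\eta_0/2)$-contracting. For this source, $\Phi_k=\sum_{|S|=k}\partial_Sf(x,z)$, and the terms with $S\cap H\ne\emptyset$ vanish. Thus, with $x'=z$,

$$
|f(z)|\le\sum_{\substack{|S|\le d\\S\cap H=\emptyset}}\ \sum_{A\subseteq S}|f(x^A)|+Ce^{-cd}.
$$

The double sum has at most $(3l)^d$ terms. The map $x\mapsto x^A$ is $|V|^{|A|}$-to-one, so (7) gives $\mathbb E_q|f(x^A)|\le(|V|e^{C\rho})^d\,\mathbb E_q|f|$.

Now average over $x\sim q$ conditioned on $x_H=z_H$. This event has probability at least $\gamma^{|H|}$, so

$$
\|f\|_\infty\le\gamma^{-\tau l/\rho}\,(3l|V|e^{C\rho})^d\,\mathbb E_q|f|+Ce^{-cd}.
$$

Take $\rho=\sqrt{l/d}$.

**(c)** Identify each token with its sign. Now let $f=a_0+\sum_ja_jx_j$ be the difference of the two fields at one position. The logit gap has range $2|f|$. Since $\tanh$ is bi-Lipschitz on bounded intervals, Pinsker's inequality gives $\mathbb E_q|f|\le C\sqrt R$. Also, $\|f\|_\infty=\sum_{j\ge0}|a_j|$ and $\|f\|_\eta\le3\|f\|_\infty$.

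If $T>\tau$, apply (6) with a constant $d$ large enough that its last term is at most $\|f\|_\infty/2$. This gives $\|f\|_\infty\le l^C\,\mathbb E_q|f|$.

For general $T$, take $\rho=\lceil l^{1/3}\rceil$. Flipping $x_j$ changes $f$ by $2|a_j|$. So (7) gives $|a_j|\le e^{C\rho}\,\mathbb E_q|f|$ for every light $j$. Hence $f_H=a_0+\sum_{j\in H}a_jx_j$ satisfies $\mathbb E_q|f_H|\le e^{C\rho}\,\mathbb E_q|f|$.

Split $H$, in order, into at most $\tau\rho+1$ groups of at most $\rho$ positions each. Let $M_k$ be the sum of $|a_j|$ over group $k$, and $M_{>k}$ the sum over later groups. Condition on all tokens before group $k$. With probability at least $\gamma^\rho$, every term in that group has the sign of the preceding partial sum of $f_H$. In that case $|f_H|\ge M_k-M_{>k}$. Therefore

$$
M_k+M_{>k}\le2M_{>k}+\gamma^{-\rho}\,\mathbb E_q|f_H| .
$$

Backward induction gives $\sum_kM_k\le2^{\tau\rho+1}\gamma^{-\rho}\,\mathbb E_q|f_H|$. Finally, $|a_0|\le\mathbb E_q|f_H|+\sum_kM_k$. Altogether, $\|f\|_\infty\le e^{C\rho}\,\mathbb E_q|f|$. ∎

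### B.4 Proof of the upper bounds in Theorems 3.1 and 3.2

A transformer is specified by one of at most $\exp(l^C)$ architectures and by at most $l^C$ bounded real parameters. Its hidden coordinates are bounded and its denominators are bounded away from zero. Hence its logits are $l^C$-Lipschitz in the parameters, uniformly over contexts.

So for $n\ge2$, either class has a $1/n$-net, in the supremum norm on logits, of log-size at most $l^C\log n$. The loss of one document lies in $[0,Cl]$. By Hoeffding's inequality and a union bound over the net, with probability at least $3/4$, the empirical loss (1) is uniformly within $l^C\sqrt{\log n/n}$ of its mean. On this event,

$$
R_T(\hat\theta)\le l^Cn^{-1/3}.
\tag{8}
$$

At $T=1$ this proves Theorem 3.1(a). The argument so far also applies to ReLU.

For the other bounds, it suffices to ensure $\Delta(\hat\theta)\le\sqrt{\varepsilon/l}$. In Theorem 3.4(a) and (b), choose $d=\lceil C\log(l/\varepsilon)\rceil$ so that the second term is at most half of this. Then $d=O(\sqrt l)$, so $d\log l=O(\sqrt{ld})$. By (8), the first term is also at most half once $n\ge(l/\varepsilon)^{C\log l}$ in case (a), or $n\ge\exp(C\sqrt{l\log(l/\varepsilon)})$ in case (b).

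For linear models, combine (8) with Theorem 3.4(c). ∎

### B.5 Proof of the lower bounds

We again identify tokens with their signs. A token with field $G$ has conditional mean $\tanh(G/T)$ at temperature $T$. Let $m=\lfloor l/2\rfloor$.

Each construction gives two models $\theta_+$ and $\theta_-$ that share their first $m$ fields. All their later fields equal $+F(x_{\le m})$ and $-F(x_{\le m})$ respectively, where $|F|\le1$. Write $\mathbb P_T$ and $\mathbb E_T$ for probability and expectation over the first $m$ tokens at temperature $T$.

**Lemma B.5 (Two-point bound).** *Suppose both models belong to the class. If $|F(z)|\ge6\sqrt{\varepsilon/l}$ for some $z$, then*
$$
n_{\rm all}(T)\ge\frac{T^2}{4l\,\mathbb E_TF^2}.
$$
*If $\mathbb P_1(|F|\ge6\sqrt{\varepsilon/l})\ge1/2$, the same bound holds for $n_{\rm clean}(T)$.*

*Proof.* Let $d_H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Then $d_H$ is a metric and $d_H^2\le D_{\rm KL}$.

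Under the first hypothesis, the two clean conditionals at $z$ satisfy
$$
d_H^2=2-2/\cosh F(z)\ge\tfrac23F(z)^2>4\varepsilon/l .
$$
Under the second, the clean document distributions satisfy
$$
d_H^2=2\,\mathbb E_1\big[1-(\cosh F)^{-(l-m)}\big]\ge1-\frac1{1+9\varepsilon}>4\varepsilon .
$$

In each case, no output meets the corresponding goal for both models. If a learner succeeds, the two sample distributions must therefore be at total variation distance at least $1/2$. Pinsker's inequality gives

$$
\tfrac12\le nD_{\rm KL}(p_{T\theta_+}\|\,p_{T\theta_-})=n(l-m)\,\mathbb E_T\Big[\frac{2F}T\tanh\frac FT\Big]\le\frac{2nl\,\mathbb E_TF^2}{T^2}.\qquad∎
$$

**Realization as transformers.** All our examples use one nontrivial block, with Norm equal to the identity. A token is embedded as $(s(y),1,0,0)$, and the start token as $0$. The third coordinate holds the field, and row $y$ of $U$ reads it with coefficient $s(y)$. Positional embeddings supply the constant part of the field. A head is switched off at a position by putting all its positional weight on the start token.

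For a linear model, use two heads with zero scores and values $\tau s(x_j)$. At position $i-1$, their positional weights are the positive and negative parts of $W_{ij}/\tau$, with the remaining weight on the start token. Subtract their outputs. This shows $\Theta_{\rm lin}\subseteq\Theta$.

#### Below $\tau$: Theorems 3.1(b) and 3.2

We construct two linear models. Let $\kappa=\tau/T>1$ and $\varphi(u)=\tanh(\kappa u)$, and let $u_*\in(0,1)$ be the positive fixed point of $\varphi$.

*Step 1: reliable gates.* A *block* is a run of $N$ tokens with a common field that depends only on tokens before the block. It is *typical* if its average is within $\beta$ of its conditional mean at temperature $T$. The constant $\beta>0$ is chosen below. At temperature $T$, Hoeffding's inequality shows that all blocks are typical except with probability at most $2le^{-\beta^2N/2}$.

Let $u$ be an affine function of earlier tokens whose coefficients, including the constant, have $\ell_1$ norm at most $1$. An *amplifier* with input $u$ consists of $J$ blocks. The first has field $\tau u$, and each later one has field $\tau$ times the average of its predecessor. Its *output* is the average of the last block. Since $\varphi$ is $\kappa$-Lipschitz, on the typical event the output is within $\beta J\kappa^J$ of the iterate $\varphi^{\circ J}(u)$.

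The iterates of $\varphi$ converge to $u_*$ on $(0,1]$. By monotonicity, the convergence is uniform on $[u_*/10,1]$. Fix $J$ so that the error there is at most $u_*/10$, and require $\beta J\kappa^J\le u_*/10$.

Say that a number $v$ *encodes* the bit $a\in\{\pm1\}$ if $av\in[\frac45u_*,\frac65u_*]$. Since $\varphi$ is odd, on the typical event every amplifier with $|u|\ge u_*/10$ has an output that encodes $\operatorname{sign}(u)$. This gives the following gates:

- The input $u=x_j$ reads a token, and $u=\pm1$ gives a constant.
- If $v$ encodes a bit, then $u=-v$ negates it.
- If $v_1,v_2,v_3$ encode bits, then $u=(v_1+v_2+v_3)/3$ has the sign of their majority, and $|u|\ge\frac13(\frac85-\frac65)u_*>u_*/10$.

Majority with a constant gives AND and OR. So on the typical event, any fan-in-two Boolean circuit on earlier tokens is evaluated correctly, at a cost of $O(N)$ tokens per gate or input.

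*Step 2: cancelling a fluctuation.* Block $0$ has the constant field $b=T\operatorname{artanh}(1/2)<\tau$. Its mean is $1/2$ at temperature $T$ and $\tanh b$ at temperature $1$. Put $\omega=|\tanh b-1/2|>0$ if $T\ne1$, and $\omega=1$ if $T=1$. Fix an even integer $Q\ge8/\omega$, and require also that $\beta\le u_*/Q$.

Let $Z_0$ be the sum of block $0$, and put $r_0=Q(Z_0-N/2)$. In round $k=1,\dots,N$, a circuit computes $-\operatorname{sign}(r_{k-1})$, with $\operatorname{sign}(0)=1$. Let $Z_k$ be the sum of the tokens in its output block, and define

$$
r_k=\tfrac32r_{k-1}+Z_k .
$$

The circuits maintain the integers $2^kr_k=3\cdot2^{k-1}r_{k-1}+2^kZ_k$, which have $O(N)$ bits. A round counts $N$ bits with an adder tree and performs a constant number of additions. It therefore uses $O(N)$ gates.

All $N$ rounds together use $O(N^3)$ tokens. Choose $N=\lfloor cl^{1/3}\rfloor$ so that they fit in the first $m$ positions, and pad with tokens of field $0$.

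On the typical event, $|r_k|\le\frac65u_*N$ for all $k$. Indeed, $|r_0|\le Q\beta N\le u_*N$. If $0\le r_{k-1}\le\frac65u_*N$, then $-\frac65u_*N\le Z_k\le-\frac45u_*N$, so $-\frac65u_*N\le r_k\le u_*N$. The negative case is symmetric.

*Step 3: the hidden statistic.* Set

$$
F=\frac{(2/3)^N\,r_N}{2QN}=\frac12\Big(\frac{Z_0}N-\frac12\Big)+\frac1{2Q}\sum_{k=1}^N\Big(\frac23\Big)^k\frac{Z_k}N .
\tag{9}
$$

This identity holds on every context, whether or not the circuits work. The right side is affine in the tokens, with coefficients of $\ell_1$ norm at most $3/4+1/Q\le1$. So $\theta_\pm\in\Theta_{\rm lin}$. By Step 2,

$$
\mathbb E_TF^2\le(2/3)^{2N}+2le^{-\beta^2N/2}\le e^{-cl^{1/3}}.
$$

The last term of (9) always has absolute value at most $1/Q\le\omega/8$. If block $0$ consists of $-1$'s, then $|F|\ge1/2$. Lemma B.5 gives the bound on $n_{\rm all}(T)$.

If $T\ne1$, then at temperature $1$ we have $|Z_0/N-1/2|\ge\omega/2$ with probability at least $1/2$. In that case $|F|\ge\omega/8$, and Lemma B.5 gives the bound on $n_{\rm clean}(T)$. ∎

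#### Above $\tau$: Theorem 3.1(c)

Give the first $m$ tokens field $1$, and let $v$ be their average. Put $v_T=\tanh(1/T)$ and $\omega=|v_1-v_T|>0$. For an integer $d\ge1$, let $a_k=2+k/d$ and define

$$
F=\frac{22^{-d}\,(v-v_T)^d}{\prod_{k=0}^d(v+a_k)}=\sum_{k=0}^d\frac{\alpha_k}{v+a_k}.
$$

The partial-fraction coefficients satisfy

$$
\sum_k|\alpha_k|\le22^{-d}\sum_{k=0}^d\frac{4^d\,d^d}{k!\,(d-k)!}=\Big(\frac8{22}\Big)^d\frac{d^d}{d!}\le\Big(\frac{8e}{22}\Big)^d\le1 .
$$

So $|F|\le1$, and $F$ is $1$-Lipschitz in $v\in[-1,1]$. The total influence is therefore at most $1<\tau$.

Each fraction is computed by one head. Give it uniform positional weights on the first $m$ tokens and scores $x_j\operatorname{artanh}(1/a_k)$. The attention-weighted mean of the tokens is then $(1+a_kv)/(v+a_k)$. With values $(a_k-x_j)/(a_k^2-1)$, the head returns exactly $1/(v+a_k)$. The heads are switched off while the first $m$ tokens are generated. Hence $\theta_\pm\in\Theta$ whenever $d<l$.

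Let $d$ be the largest integer with $\frac14(\omega/176)^d\ge6\sqrt{\varepsilon/l}$. Then $c\log(l/\varepsilon)\le d\le C\sqrt l$. At temperature $1$, we have $|v-v_T|\ge\omega/2$ with probability at least $1/2$, and in that case $|F|\ge\frac14(\omega/176)^d$.

At temperature $T$, integrating Hoeffding's tail bound gives

$$
\mathbb E_TF^2\le\mathbb E_T(v-v_T)^{2d}\le2\,d!\,(2/m)^d\le l^{-d/3}.
$$

Lemma B.5 gives $n_{\rm clean}(T)\ge T^2l^{d/3-1}/4\ge(l/\varepsilon)^{c\log l}$. ∎

#### ReLU: Proposition 3.3

Keep $v$, $v_T$ and $\omega$ as above, now for any $T\neq1$, and let $a=\operatorname{sign}(v_1-v_T)$. One uniform head writes $a(v-v_T)$ to the fourth coordinate, and is switched off while the first $m$ tokens are generated. One neuron then computes

$$
F=\tfrac12\operatorname{ReLU}\big(a(v-v_T)-\omega/2\big).
$$

The total influence is at most $1$. Hoeffding's inequality gives $\mathbb E_TF^2\le e^{-m\omega^2/8}$ and $\mathbb P_1(F\ge\omega/8)\ge1/2$. Apply Lemma B.5. ∎

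### B.6 Proof of Theorem 3.5

Let $q=p_{T\theta^*}$.

*The regression step.* Apply (4) and (5) to $f=q(y\mid\cdot)$, with the uniform source and degree $D$. The resulting approximation, as a function of $z$, is a sum of functions of at most $D$ coordinates. So the span of the features in Step 1 approximates $q(y\mid\cdot)$ uniformly to within $Ce^{-cD}$. This span has dimension $P\le(l|V|+1)^D$.

We use Theorem 11.3 of Györfi et al. (2002) in the following form. For responses in $[0,1]$ and any input distribution, least squares over a $P$-dimensional linear space, truncated to $[-1,1]$, has expected squared $L^2$ error at most $C_0P(1+\log n)/n$ plus eight times the best squared $L^2$ approximation error. The constant $C_0$ is universal.

Clipping further to $[\gamma,1]$ cannot increase the error. By Jensen's and Markov's inequalities, with probability at least $7/8$,

$$
\mathcal E:=\sum_{j,y}\mathbb E_q\big|\hat q(y\mid x_{<j})-q(y\mid x_{<j})\big|\le Cl\Big(\sqrt{P\log n/n}+e^{-cD}\Big).
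$$

*The extrapolation step.* By Lemma B.2, (4) and (5), for every $z\in V^{i-1}$ and every $y$,

$$
\Big|q(y\mid z)-\mathbb E_q\Big[\mathbf 1\{x_i=y\}\sum_{k\le d}\lambda_k\,e_k(\xi_1,\dots,\xi_{i-1})\Big]\Big|\le Ce^{-cd}.
$$

Both $\xi_j$ and $\hat\xi_j$ are at most $1/\gamma$ in absolute value, and they differ by at most $\gamma^{-2}|\hat q(x_j\mid x_{<j})-q(x_j\mid x_{<j})|$. On this range, each partial derivative of $e_k$ is at most $(l/\gamma)^{k-1}$. So replacing $\xi$ by $\hat\xi$ changes the expectation by at most $(Cl)^d\mathcal E$, uniformly in $z$.

Given $\hat q$, the terms averaged in Step 3 are independent and bounded by $(2l/\gamma)^d$. Apply Hoeffding's inequality and a union bound over the at most $l|V|^l$ pairs $(z,y)$. With probability at least $7/8$, all the averages are within $(Cl)^d\sqrt{l/n}$ of their means.

Hence, with probability at least $3/4$,

$$
\max_{z,y}|\tilde q(y\mid z)-q(y\mid z)|\le Ce^{-cd}+(Cl)^{d+1}\Big(\sqrt{P\log n/n}+e^{-cD}\Big).
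$$

Choose $d=\lceil C_1\log(l/\varepsilon)\rceil$, then $D=\lceil C_2\,d\log l\rceil$, then $n=\lceil l^{C_3D}\rceil$, with each constant large enough. The right side is then at most $(\gamma/T)\sqrt{\varepsilon/l}$. The gap between the returned logits and the true logits has range at most $2\sqrt{\varepsilon/l}$ on every context, which gives the all-prompts goal.

Finally, $n\le(l/\varepsilon)^{C\log^2l}$. Least squares takes $\mathrm{poly}(n,P)$ operations, and the $\lambda_k$ and $e_k$ are computed by truncated polynomial multiplication. ∎
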